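\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Gaussian inequalities for several convex sets and sums of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{Key words or phrases.} Gaussian measure, correlation inequality, sums of projections, undecidability}
\thanks{\textit{2020 AMS subject classification} 60E15, 52A40, 15A45, 03D35.}

\begin{abstract}
We find the best constant, valid in all dimensions, for comparing two equicorrelated Gaussian measures with correlations in $[0,1)$ on a product of $m$ symmetric convex sets and a dilate of that product. Dimension one determines the constant for two sets, and dimension two for three. For five or more sets it can exceed the best constant of every single dimension. For general rational covariance matrices, with $m$ part of the input, we deduce from $\mathrm{MIP}^*=\mathrm{RE}$ that it is undecidable whether a comparison holds in all dimensions.
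\end{abstract}

\maketitle

\section{Introduction and statement of results}
Write $\gamma$ for the standard Gaussian measure on $\RR^n$. Given $m\ge2$ and a positive definite $m\times m$ matrix $S$, write $\gamma_S$ for the law of centred, jointly Gaussian vectors $X_1,\ldots,X_m$ in $\RR^n$ with
$$
\mathrm{Cov}(X_i,X_j)=S_{ij}I_n .
$$
When $S$ has unit diagonal and all its other entries equal $t\in[0,1)$, we write $\gamma_t$ instead.

Tehranchi \cite{T} bounded $\gamma(A)\gamma(B)$ in terms of $A\cap B$ and $A+B$ by passing through the measures $\gamma_t$ with $m=2$. His argument uses two comparisons, valid for symmetric convex sets in every dimension:
\begin{align}
\gamma_s(A\times B)&\le \gamma_t(A\times B) \qquad \text{for } s\le t, \label{eq:royen}\\
\gamma(A)\gamma(B)&\le (1-t^2)^{-n/2}\,\gamma_t\big(\sqrt{1-t^2}\,(A\times B)\big). \label{eq:teh}
\end{align}
The first is Royen's monotone form of the Gaussian correlation inequality \cite{R}. The second comes from a reflection argument, a variant of one by Shao \cite{Sh}.

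The inequality $\gamma(A)\gamma(B)\le\gamma(A\cap B)\gamma(A+B)$ conjectured in \cite{T} has since been proved by Milman, Nakamura \& Tsuji \cite{MNT}. Our question concerns the two comparisons themselves. What do they become for $m$ sets, and in which dimensions are the constants sharp?

Fix $m\ge2$, correlations $s,t\in[0,1)$ and a dilation $a>0$. Let $c_n$ be the least positive number such that
\begin{equation}\label{eq:question}
\gamma_s(A_1\times\cdots\times A_m)\le c_n^n\ \gamma_t(aA_1\times\cdots\times aA_m)
\end{equation}
for all symmetric convex $A_1,\ldots,A_m\subseteq\RR^n$. Then $c=\sup_n c_n$ is the best constant that serves in all dimensions.

The answer involves a compact set $\Lambda_m\subseteq[0,m]$. Put
$$
\Lambda_2=\{0,1,2\},\qquad \Lambda_3=\{0,1,\tfrac32,2,3\}.
$$
For $m\ge4$, the sequence
$$
\lambda_1=0,\qquad \lambda_2=1,\qquad \lambda_{k+2}=\frac{m-\lambda_k}{m-1-\lambda_k}
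$$
increases to $\lambda_\infty=\tfrac12\big(m-\sqrt{m^2-4m}\big)$, and we put
$$
\Lambda_m=\{\lambda_k,\ m-\lambda_k: k\ge1\}\cup[\lambda_\infty,m-\lambda_\infty].
$$
Thus $\Lambda_4=\{2\}\cup\{2\pm2/k:k\ge1\}$, while $\Lambda_m$ contains an interval of positive length for $m\ge5$. Kruglyak, Rabanovich \& Samoilenko \cite{KRS} found these sets when they determined which scalar operators are sums of $m$ orthogonal projections.

Our main result is the following.

\begin{theorem}\label{th:main}
For all $m\ge2$, $s,t\in[0,1)$ and $a>0$,
$$
c^2=\max_{\lambda\in\Lambda_m}\psi(\lambda),\qquad\text{where}\quad
\psi(\lambda)=a^{-2\lambda}\left(\frac{1-t}{1-s}\right)^{\lambda-1}\frac{1+(\lambda-1)t}{1+(\lambda-1)s}.
$$
\end{theorem}

By contrast, $c_1^2$ is the maximum of $\psi$ over the integers $0,1,\ldots,m$.

For $s<t$ the function $\log\psi$ is strictly concave. So if $\psi$ takes equal values at the two ends of a gap of $\Lambda_m$, then this common value is $c^2$, and each gap gives a sharp inequality. The gap $(0,1)$ gives $a=c=1$, which is \eqref{eq:royen} for $m$ sets. The only other gap of $\Lambda_2$ is $(1,2)$, and for $s=0$ it gives exactly \eqref{eq:teh}. There are four gaps for three sets, and infinitely many for four or more.

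Take $s=0$ and $0<t<1$. The second gap of $\Lambda_m$ is $(1,\frac m{m-1})$, and $\psi(1)=a^{-2}$. Hence the extension
$$
\gamma(A_1)\cdots\gamma(A_m)\le a^{-n}\gamma_t(aA_1\times\cdots\times aA_m)
$$
of \eqref{eq:teh} holds for all symmetric convex sets in all dimensions if and only if
$$
(1-t)\big(1+\tfrac t{m-1}\big)^{m-1}\le a^2\le1 .
$$

One may instead keep the dilation $a=\sqrt{1-t^2}$ of \eqref{eq:teh} and let the constant change. Then
$$
\psi(1+\mu)=(1-t^2)^{-1}(1+\mu t)(1+t)^{-\mu},
$$
which is largest at $\mu_*=1/\log(1+t)-1/t$. Since $t/(1+t)<\log(1+t)\le t/(1+2t/5)$ on $(0,1)$, we have $\frac25\le\mu_*<1$. So $1+\mu_*\in\Lambda_m$ for $m\ge5$, and we obtain
\begin{equation}\label{eq:example}
\gamma(A_1)\cdots\gamma(A_m)\le\left(\frac{\kappa_m}{1-t^2}\right)^{n/2}\gamma_t\big(\sqrt{1-t^2}\,(A_1\times\cdots\times A_m)\big)
\end{equation}
with the best possible values
$$
\kappa_2=1,\qquad \kappa_3=\frac{1+t/2}{\sqrt{1+t}},\qquad
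\kappa_m=\frac{t\,(1+t)^{1/t}}{e\log(1+t)}\quad\text{for all } m\ge5 .
$$

The next theorem says which dimensions determine $c$.

\begin{theorem}\label{th:dim}
Let $s,t\in[0,1)$ and $a>0$.
\begin{enumerate}
\item[(i)] If $m=2$ then $c=c_1$. If $m=3$ then $c=c_2$.
\item[(ii)] If $m=4$ then $c=c_n$ for some $n$. For fixed $s<t$, the least such $n$ is an unbounded function of $a$.
\item[(iii)] If $m\ge5$ and $s<t$, there is an interval of positive length such that, for all but countably many $a$ in it, $c_n<c$ for every $n$.
\end{enumerate}
\end{theorem}

The proof also shows that $c_n<c$ for every $n$ in \eqref{eq:example} whenever $m\ge5$ and $t\in(0,1)$ is rational, because $\mu_*$ is then irrational.

Finally, there is no effective answer for general covariance matrices.

\begin{theorem}\label{th:undec}
No algorithm takes as input an integer $m$ and positive definite rational $m\times m$ matrices $S,T$, and decides whether
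\begin{equation}\label{eq:general}
\gamma_S(A_1\times\cdots\times A_m)\le\gamma_T(A_1\times\cdots\times A_m)
\end{equation}
for all $n$ and all symmetric convex $A_1,\ldots,A_m\subseteq\RR^n$. Moreover, when there is a counterexample, its least dimension is not bounded by any computable function of the input.
\end{theorem}

The proofs begin by reducing the problem in a fixed dimension to determinants. The reduction uses the doubling method familiar from Lieb \cite{L}. Nakamura \& Tsuji \cite{NT} developed this method for even log-concave functions when one side is a product of integrals, and E.~Milman \cite{M} deduced the correlation inequality from their result. Constants expressed as maxima of determinant ratios over subspaces also appear in \cite{MNT2}. We need the reduction with neither side a product, and include a proof.

The results above concern what happens to these maxima as $n$ grows. Theorems \ref{th:main} and \ref{th:dim} are proved in Section \ref{se:proofs}. Part (iii) of Theorem \ref{th:dim} has a precedent in the use of \cite{KRS} by Dykema, Paulsen \& Prakash \cite{DPP} to show that quantum correlations do not form a closed set. Theorem \ref{th:undec} is deduced in Section \ref{se:undec} from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright \& Yuen \cite{J}.

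\section{The proofs of Theorems \ref{th:main} and \ref{th:dim}}\label{se:proofs}
Fix $n$ and positive definite $m\times m$ matrices $S,T$. All projections below are orthogonal. Given subspaces $V_1,\ldots,V_m$ of $\RR^n$, let $V=V_1\times\cdots\times V_m$. Let the columns of $U_i$ be an orthonormal basis of $V_i$, so that $P_i=U_iU_i^\top$ is the projection onto $V_i$. The compression of $S\otimes I_n$ to $V$ is the block matrix
$$
S_V=\big(S_{ij}U_i^\top U_j\big)_{i,j=1}^m .
$$
An empty determinant equals $1$. Put
\begin{equation}\label{eq:C}
C=\max_{V_1,\ldots,V_m}\left(\frac{\det T_V}{\det S_V}\right)^{1/2},
\end{equation}
where the maximum exists by compactness. Observations 1 and 2 show that $C$ is the least constant such that
\begin{equation}\label{eq:compare}
\gamma_S(A_1\times\cdots\times A_m)\le C\,\gamma_T(A_1\times\cdots\times A_m)
\end{equation}
for all symmetric convex $A_i\subseteq\RR^n$.

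\medskip

\noindent\textit{Observation 1.} Let $A_i=\{x:\|P_ix\|\le\varepsilon\}$. If $(X_1,\ldots,X_m)$ has law $\gamma_S$, then $(U_i^\top X_i)_{i}$ has covariance $S_V$. Comparing densities at the origin gives
$$
\lim_{\varepsilon\downarrow0}\frac{\gamma_S(A_1\times\cdots\times A_m)}{\gamma_T(A_1\times\cdots\times A_m)}=\left(\frac{\det T_V}{\det S_V}\right)^{1/2}.
$$
So no constant smaller than $C$ can serve in \eqref{eq:compare}.

\medskip

\noindent\textit{Observation 2.1.} Let $X,X'$ have law $\gamma_S$ and $Y,Y'$ have law $\gamma_T$, all independent. For $L,\ell>0$, let $\mathcal F(L,\ell)$ consist of the functions $\phi(x)=\sum_i\phi_i(x_i)$ on $(\RR^n)^m$ such that each $\phi_i$ is even and $C^2$ with $\phi_i(0)=0$, and
$$
0\le\nabla^2\phi\le LI,\qquad \|\nabla^2\phi(x)-\nabla^2\phi(y)\|_{\mathrm{op}}\le\ell\|x-y\| .
$$
Set
$$
K(L,\ell)=\sup_{\phi\in\mathcal F(L,\ell)}\frac{\EE e^{-\phi(X)}}{\EE e^{-\phi(Y)}} .
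$$
Since $0\le\phi(x)\le L\|x\|^2/2$, the denominator is at least $\EE e^{-L\|Y\|^2/2}>0$, and $K(L,\ell)$ is finite. We claim that
\begin{equation}\label{eq:step}
K(L,\ell)\le K(L,\ell/\sqrt2).
\end{equation}

Given $\phi\in\mathcal F(L,\ell)$, let
$$
G(u,v)=\phi\Big(\frac{u+v}{\sqrt2}\Big)+\phi\Big(\frac{u-v}{\sqrt2}\Big).
$$
For fixed $u$, the function $v\mapsto G(u,v)-G(u,0)$ is a sum of even functions of the $v_i$. Its Hessian is the average of $\nabla^2\phi$ at the two points $(u\pm v)/\sqrt2$. It therefore lies in $\mathcal F(L,\ell/\sqrt2)$. As $\phi$ is even, $G(u,v)=G(v,u)$, so the same is true with the variables exchanged. Write $K'=K(L,\ell/\sqrt2)$. Conditioning first on $X$ and then on $Y'$ gives
$$
\EE e^{-G(X,X')}\le K'\,\EE e^{-G(X,Y')}\le (K')^2\,\EE e^{-G(Y,Y')} .
$$
The vectors $(X\pm X')/\sqrt2$ are independent copies of $X$, and likewise for $Y$. Hence the outer expectations are $(\EE e^{-\phi(X)})^2$ and $(\EE e^{-\phi(Y)})^2$, which proves \eqref{eq:step}.

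\medskip

\noindent\textit{Observation 2.2.} Given $\phi\in\mathcal F(L,\ell)$, let $H=\nabla^2\phi(0)$ and $q(x)=\frac12\langle Hx,x\rangle$. Then
$$
\EE e^{-q(X)}=\det\big(I+H(S\otimes I_n)\big)^{-1/2}.
$$
The matrix $H$ is block diagonal, so it has an orthonormal eigenbasis in which each vector lies in one of the $m$ factors. Let $h_1,\ldots,h_{mn}\ge0$ be the eigenvalues. Expanding in principal minors, as in Royen's proof \cite{R}, gives
$$
\det\big(I+H(S\otimes I_n)\big)=\sum_{J\subseteq\{1,\ldots,mn\}}\Big(\prod_{j\in J}h_j\Big)\det S_{V(J)} .
$$
Here $V(J)$ is the span of the eigenvectors indexed by $J$, which is a product of subspaces. Comparing term by term with the expansion for $T$ shows that $\EE e^{-q(X)}\le C\,\EE e^{-q(Y)}$.

By Taylor's theorem, $|e^{-\phi(x)}-e^{-q(x)}|\le|\phi(x)-q(x)|\le\ell\|x\|^3/6$. Therefore
$$
K(L,\ell)\le C+\ell\,\frac{\EE\|X\|^3+C\,\EE\|Y\|^3}{6\,\EE e^{-L\|Y\|^2/2}} .
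$$
Iterating \eqref{eq:step} now gives $K(L,\ell)\le C$ for all $L$ and $\ell$.

\medskip

\noindent\textit{Observation 2.3.} Let $A_1,\ldots,A_m$ be nonempty, symmetric and convex, and let $k>0$. The function $k\,\mathrm{dist}(\cdot,A_i)^2$ is even and convex, with $2k$-Lipschitz gradient. Convolve it with a smooth, even, compactly supported probability density, and subtract the value at the origin. The resulting functions $\phi_i\ge0$ have bounded third derivatives, so $\phi(x)=\sum_i\phi_i(x_i)$ lies in $\mathcal F(2k,\ell)$ for some $\ell$. Hence $\EE e^{-\phi(X)}\le C\,\EE e^{-\phi(Y)}$.

Shrink the support of the density to the origin, and then let $k\to\infty$. Bounded convergence gives \eqref{eq:compare} for the closures of the $A_i$. This suffices, because the boundary of a convex set is Lebesgue null.

\medskip

\noindent\textit{Observation 3.} Suppose $S$ has unit diagonal and off-diagonal entries $s$. Let $U=(U_1,\ldots,U_m)$, so that $S_V=(1-s)I+sU^\top U$. Let $\mu_1,\ldots,\mu_n\in[0,m]$ be the eigenvalues of
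$$
M=UU^\top=P_1+\cdots+P_m .
$$
Their sum is $\dim V$, and so
$$
\det S_V=(1-s)^{\dim V}\det\Big(I_n+\frac s{1-s}M\Big)=\prod_{j=1}^n(1-s)^{\mu_j-1}\big(1+(\mu_j-1)s\big).
$$
The measure on the right of \eqref{eq:question} is $\gamma_T(A_1\times\cdots\times A_m)$, where $a^2T$ has unit diagonal and off-diagonal entries $t$. Thus \eqref{eq:C} becomes
\begin{equation}\label{eq:cn}
c_n^{2n}=\max_{P_1,\ldots,P_m}\ \prod_{j=1}^n\psi(\mu_j),
\end{equation}
the maximum being over all projections on $\RR^n$.

\medskip

\noindent\textit{Observation 4.} Let $f=\log\psi$. Then
\begin{equation}\label{eq:fprime}
f'(\lambda)=\log\frac{1-t}{a^2(1-s)}+\frac{t-s}{\big(1+(\lambda-1)t\big)\big(1+(\lambda-1)s\big)} .
\end{equation}
Suppose $s\ne t$. The last denominator is positive and strictly increasing on $[0,m]$. So $f'$ is injective there, and is strictly decreasing if $s<t$.

Let $P_1,\ldots,P_m$ achieve the maximum in \eqref{eq:cn}, so that they maximise $\tr f(M)$. We rotate one subspace at a time, as is done for the fusion frame potential \cite{CF}. Replace $P_i$ by $e^{\varepsilon Z}P_ie^{-\varepsilon Z}$ with $Z$ antisymmetric, and differentiate at $\varepsilon=0$:
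$$
0=\tr\big(f'(M)(ZP_i-P_iZ)\big)=\tr\big(Z\,(P_if'(M)-f'(M)P_i)\big).
$$
The commutator on the right is antisymmetric and $Z$ is arbitrary, so the commutator vanishes. As $f'$ is injective, $f'(M)$ and $M$ have the same eigenspaces. Hence every $P_i$ preserves every eigenspace of $M$.

On the eigenspace of $\mu_j$, the restrictions of the $P_i$ are $m$ projections with sum $\mu_jI$. By Theorem \ref{th:krs} in the appendix, every $\mu_j$ lies in $\Lambda_m$.

\bigskip

We can now prove Theorem \ref{th:main}. If $s\ne t$, then \eqref{eq:cn} and Observation 4 give $c_n^2\le\max_{\Lambda_m}\psi$ for every $n$. If $s=t$, the same bound follows from \eqref{eq:cn} alone, since $\psi$ is monotone and $0,m\in\Lambda_m$.

Conversely, let $\lambda\in\Lambda_m$ be rational. By Theorem \ref{th:krs} we can have $M=\lambda I_n$ for some $n$, and then $c_n^2\ge\psi(\lambda)$. The rational points are dense in $\Lambda_m$, so $c^2=\max_{\Lambda_m}\psi$. \qed

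\bigskip

We turn to Theorem \ref{th:dim}. For an integer $\lambda\in[0,m]$ we can have $M=\lambda I_n$ in every dimension. The projections onto three lines in the plane at mutual angles $\pi/3$ sum to $\frac32I_2$. This proves (i). The first assertion of (ii) holds because every point of $\Lambda_4$ is rational.

Now fix $s<t$. By \eqref{eq:fprime}, for each $\theta\in(0,m)$ there is a unique $a=a(\theta)$ with $f'(\theta)=0$, and $a(\theta)$ is continuous and strictly decreasing. For this $a$, the point $\theta$ is the unique maximiser of $\psi$ on $[0,m]$. If $\theta\in\Lambda_m$, then $c^2=\psi(\theta)$. By \eqref{eq:cn}, the equality $c_n=c$ then forces $M=\theta I_n$ for some projections, so that $n\theta=\tr M$ is an integer.

For $m=4$ and $\theta=2-2/k$ with $k\ge2$, this requires $n\ge k/2$, which completes (ii). For $m\ge5$ and irrational $\theta\in[\lambda_\infty,m-\lambda_\infty]$ it is impossible, which proves (iii). \qed

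\section{The proof of Theorem \ref{th:undec}}\label{se:undec}
We use $\mathrm{MIP}^*=\mathrm{RE}$ in the following form.

\begin{theorem}[\cite{J}]\label{th:mip}
There is an algorithm which, given a Turing machine, produces positive integers $q,k$ and rational numbers $w_{xy}^{\alpha\beta}\ge0$, for $1\le x,y\le q$ and $1\le\alpha,\beta\le k$, with the following properties. For complex $d\times d$ matrices $E_{x\alpha}$ put
$$
\val(E)=\sum_{x,y,\alpha,\beta}w_{xy}^{\alpha\beta}\tr(E_{x\alpha}E_{y\beta}).
$$
\begin{enumerate}
\item[(i)] If the machine halts, there are $d\ge1$ and projections $E_{x\alpha}$ with $\sum_\alpha E_{x\alpha}=I_d$ for each $x$ and $\val(E)\ge\frac78d$.
\item[(ii)] If it does not halt, then $\val(E)\le\frac12d$ for every $d$ and all positive semidefinite $E_{x\alpha}$ with $\sum_\alpha E_{x\alpha}=I_d$ for each $x$.
\end{enumerate}
\end{theorem}

Here $w$ is the question distribution of a nonlocal game multiplied by its winning predicate. The quantity $\val(E)/d$ is the winning probability of a strategy using a maximally entangled state. The game has synchronous value $1$ if the machine halts, and entangled value at most $\frac12$ otherwise; see \cite[Theorem 3.4]{GH} for this formulation. The synchronous value can be approached by projections in matrix algebras \cite[Theorem 3.6]{KPS}.

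The projections in \eqref{eq:C} satisfy no relations, so we first replace the constraints by a penalty.

\begin{lemma}\label{le:form}
Given a Turing machine, one can compute $m$, a rational $\eta\in(0,1)$, and rational coefficients of an expression
$$
Q(P)=\sum_ib_i\tr P_i+\sum_{i<j}b_{ij}\tr(P_iP_j)
$$
in $m$ real projections, such that the following holds with $r=\sum_i\tr P_i$. If the machine halts, then $Q(P)\le-\eta r<0$ for some projections in some dimension. If it does not halt, then $Q(P)\ge\eta r$ for all projections in all dimensions.
\end{lemma}

\begin{proof}
Let $m=qk+1$, and label the projections $P_0$ and $P_{x\alpha}$. Let $\omega$ be the sum of all the weights, $\eta=1/(8(q+1))$ and $d=\tr P_0$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, define $\delta\ge0$ and $Q$ by
\begin{align*}
\delta^2&=\sum_x\Big\|\sum_\alpha P_{x\alpha}-P_0\Big\|_2^2+2\sum_{x,\alpha}\tr\big((I-P_0)P_{x\alpha}\big),\\
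Q(P)&=\tfrac58d+(32\omega^2+4\omega)\delta^2-\val(P)+\eta r .
\end{align*}
Since $P_i^2=P_i$, this $Q$ has the required form.

Suppose the machine halts. Regard the projections of Theorem \ref{th:mip}(i) as real projections in twice the dimension, which doubles all the traces, and take $P_0=I$. Then $\delta=0$ and $\eta r=d/8$, so $Q(P)\le-d/8=-\eta r$.

Suppose it does not halt, and take any projections. Put $B_{x\alpha}=P_0P_{x\alpha}P_0$. Then
$$
\|P_{x\alpha}-B_{x\alpha}\|_2^2=\|(I-P_0)P_{x\alpha}\|_2^2+\|P_0P_{x\alpha}(I-P_0)\|_2^2\le\delta^2 .
$$
On the range of $P_0$, the operator $R_x=\sum_\alpha B_{x\alpha}$ satisfies $\|R_x-I\|_2\le\delta$. Let $g(u)=\max(1,u)^{-1/2}$, so that $0\le1-g(u)\le|u-1|/2$. Put
$$
E_{x\alpha}=g(R_x)B_{x\alpha}\,g(R_x),
$$
extended by zero on the kernel of $P_0$. Since $g(R_x)$ and $B_{x\alpha}$ are contractions, $\|E_{x\alpha}-B_{x\alpha}\|_2\le\delta$. Hence $\|P_{x\alpha}-E_{x\alpha}\|_2\le2\delta$.

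The $E_{x\alpha}$ are positive semidefinite and $\sum_\alpha E_{x\alpha}\le P_0$, so $\|E_{x\alpha}\|_2\le\sqrt d$. Adding $P_0-\sum_\alpha E_{x\alpha}$ to $E_{x1}$ cannot decrease $\val$, so Theorem \ref{th:mip}(ii) gives $\val(E)\le d/2$. By the Cauchy--Schwarz inequality,
$$
\val(P)\le\tfrac12d+\omega\big(4\delta\sqrt d+4\delta^2\big)\le\tfrac58d+(32\omega^2+4\omega)\delta^2 .
$$
This says that $Q(P)\ge\eta r$.
\end{proof}

To prove Theorem \ref{th:undec}, we realise $Q$ as the leading term of $\log(\det S_V/\det T_V)$. Let $D=\mathrm{diag}(b_i)$. Let $F,G$ be symmetric with zero diagonal and
$$
F_{ij}=\tfrac12(b_{ij}-1),\qquad G_{ij}=\tfrac12(b_{ij}+1)\qquad(i<j),
$$
so that $G_{ij}^2-F_{ij}^2=b_{ij}$. Compute an integer $N\ge1$ which bounds both $\|F\|_{\mathrm{op}}+\|D\|_{\mathrm{op}}$ and $\|G\|_{\mathrm{op}}$, and put
$$
\varepsilon=\frac\eta{4N^3},\qquad S=I+\varepsilon F+\varepsilon^2D,\qquad T=I+\varepsilon G .
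$$
These rational matrices lie within $\varepsilon N\le\frac12$ of the identity in operator norm, so they are positive definite. The same bound holds for all the compressions $S_V$ and $T_V$.

For any symmetric $m\times m$ matrix $Z$, the compression $Z_V$ has size $r=\sum_i\tr P_i$, and
$$
\tr Z_V=\sum_iZ_{ii}\tr P_i,\qquad \tr\big((Z_V)^2\big)=\sum_{i,j}Z_{ij}^2\tr(P_iP_j).
$$
Apply the bound $|\log(1+u)-u+u^2/2|\le|u|^3$, valid for $|u|\le\frac12$, to the eigenvalues of $S_V-I$ and $T_V-I$. In every dimension this gives
$$
\left|\log\frac{\det S_V}{\det T_V}-\varepsilon^2Q(P)\right|
\le2\varepsilon^3N^3r+\tfrac12\varepsilon^4\sum_ib_i^2\tr P_i\le3\varepsilon^3N^3r=\tfrac34\varepsilon^2\eta r .
$$
By Lemma \ref{le:form}, we have $\det T_V\le\det S_V$ for all $n$ and $V$ exactly when the machine does not halt. By Observations 1 and 2, the same is true of \eqref{eq:general}. An algorithm for \eqref{eq:general} would therefore solve the halting problem.

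For fixed $n$, the condition $C\le1$ consists of finitely many polynomial inequalities in the entries of the $U_i$, subject to $U_i^\top U_i=I$. It is decidable by Tarski's decision procedure for the real field. A computable bound on the least dimension of a counterexample would thus give an algorithm for \eqref{eq:general}, so there is no such bound. \qed

\section{Appendix: Sums of projections}
The following result is due to Kruglyak, Rabanovich \& Samoilenko \cite{KRS}. We include a proof of the real, finite-dimensional form used above. Its last step is the construction of Casazza, Fickus, Mixon, Wang \& Zhou \cite{CFMWZ}.

\begin{theorem}\label{th:krs}
Let $m\ge2$. The matrix $\lambda I_n$ is a sum of $m$ real projections for some $n\ge1$ if and only if $\lambda$ is a rational point of $\Lambda_m$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of $\lambda$ for which such projections exist. It lies in $[0,m]$ and contains the integers there. Taking traces shows that its points are rational. It misses $(0,1)$, since a nonzero projection has norm one. Replacing each $P_i$ by $I-P_i$ shows that it is invariant under $\lambda\mapsto m-\lambda$.

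Next, if $\lambda\in\Omega$ and $\lambda>1$, then $\lambda'=\lambda/(\lambda-1)\in\Omega$. To see this, take $U=(U_1,\ldots,U_m)$ with $UU^\top=\lambda I_n$. Then $I-U^\top U/\lambda$ is a projection of rank $(\lambda-1)n$, whose diagonal blocks are $I/\lambda'$. Write it as $W^\top W/\lambda'$, where $W=(W_1,\ldots,W_m)$ satisfies $WW^\top=\lambda'I$. Then $W_i^\top W_i=I$, so the $W_iW_i^\top$ are projections with sum $\lambda'I$.

For $m=2$, the set $\Omega$ misses $(0,1)$ and $(1,2)$, and we are done. For $m=3$ it misses $(0,1)$ and $(2,3)$. A point $\lambda\in(1,2)$ has $\lambda'>2$, so it lies in $\Omega$ exactly when $\lambda'=3$, that is, when $\lambda=\frac32$.

Let $m\ge4$. The two involutions compose to $\Phi(\lambda)=(m-\lambda)/(m-1-\lambda)$. So for $\lambda<m-1$ we have $\lambda\in\Omega$ if and only if $\Phi(\lambda)\in\Omega$. In particular every $\lambda_k$ lies in $\Omega$. The fixed points of $\Phi$ are $\lambda_\infty$ and $m-\lambda_\infty$. It maps $(-\infty,\lambda_\infty)$ increasingly onto $(1,\lambda_\infty)$, moving each point to the right. Repeated application of $\Phi^{-1}$ therefore carries any point of $\Omega\cap(1,\lambda_\infty)$ into $\Omega\cap(-\infty,1]=\{0,1\}$. Hence $\Omega\cap[0,\lambda_\infty)=\{\lambda_k:k\ge1\}$, and symmetry deals with $(m-\lambda_\infty,m]$. This settles $m=4$.

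For $m\ge5$ the number $\lambda_\infty$ is irrational. The map $\Phi$ is an increasing bijection of $(\lambda_\infty,m-\lambda_\infty)$ without fixed points, and $\Phi(m-2)=2$. Every orbit in this interval therefore meets $[2,m-2]$. It remains to show that each rational $\lambda\in[2,m-2]$ lies in $\Omega$.

Choose $n$ with $n\lambda$ an integer. Put $j_k=\lfloor k\lambda\rfloor$ and $x_k=k\lambda-j_k$, so that $2\le j_{k+1}-j_k\le m-2$ and $x_0=x_n=0$. Let $e_1,\ldots,e_n$ be the standard basis and $e_0=0$. For $0\le k<n$ define unit vectors $v_j$, $j_k<j\le j_{k+1}$, by letting the first two be
$$
\sqrt{x_k/2}\ e_k\pm\sqrt{1-x_k/2}\ e_{k+1}
$$
and the others $e_{k+1}$. Then $\sum_jv_jv_j^\top$ is diagonal, with $(k+1)$-th entry $j_{k+1}-j_k-x_k+x_{k+1}=\lambda$.

The coordinate $k+1$ is used only by indices $j_k<j\le j_{k+1}+2$, which form at most $m$ consecutive integers. So vectors with distinct indices congruent modulo $m$ are orthogonal. Summing $v_jv_j^\top$ over each residue class gives $m$ projections with sum $\lambda I_n$.
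\end{proof}

\begin{thebibliography}{99}

\bibitem{CF} P. G. Casazza and M. Fickus. Minimizing fusion frame potential. \textit{Acta Appl. Math.} 107 (2009), 7--24.

\bibitem{CFMWZ} P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang and Z. Zhou. Constructing tight fusion frames. \textit{Appl. Comput. Harmon. Anal.} 30 (2011), 175--187.

\bibitem{DPP} K. Dykema, V. I. Paulsen and J. Prakash. Non-closure of the set of quantum correlations via graphs. \textit{Comm. Math. Phys.} 365 (2019), 1125--1142.

\bibitem{GH} I. Goldbring and B. Hart. The universal theory of the hyperfinite $\mathrm{II}_1$ factor is not computable. arXiv:2006.05629.

\bibitem{J} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. \textit{Comm. ACM} 64(11) (2021), 131--138. Full version: arXiv:2001.04383.

\bibitem{KPS} S.-J. Kim, V. Paulsen and C. Schafhauser. A synchronous game for binary constraint systems. \textit{J. Math. Phys.} 59 (2018), 032201.

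\bibitem{KRS} S. A. Kruglyak, V. I. Rabanovich and Yu. S. Samoilenko. On sums of projections. \textit{Funct. Anal. Appl.} 36 (2002), 182--195.

\bibitem{L} E. H. Lieb. Gaussian kernels have only Gaussian maximizers. \textit{Invent. Math.} 102 (1990), 179--208.

\bibitem{M} E. Milman. Gaussian correlation via inverse Brascamp--Lieb. arXiv:2501.11018.

\bibitem{MNT} E. Milman, S. Nakamura and H. Tsuji. The Gaussian conjugate Rogers--Shephard inequality. arXiv:2602.07981.

\bibitem{MNT2} E. Milman, S. Nakamura and H. Tsuji. Gaussian inequalities with different covariance matrices -- the heterovariant Gaussian Brunn--Minkowski inequality. arXiv:2610.13596.

\bibitem{NT} S. Nakamura and H. Tsuji. A generalized Legendre duality and Gaussian saturation. arXiv:2409.13611.

\bibitem{R} T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.

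\bibitem{Sh} Q.-M. Shao. A Gaussian correlation inequality and its applications to the existence of small ball constant. \textit{Stochastic Process. Appl.} 107 (2003), 269--287.

\bibitem{T} M. R. Tehranchi. Inequalities for the Gaussian measure of convex sets. \textit{Electron. Commun. Probab.} 22 (2017), 1--7.

\end{thebibliography}

\end{document}
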